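# Experimentation and the limits of comparative ambiguity aversion

Claude

*Autonomous unpublished manuscript*

**Abstract**

Battigalli, Francetich, Lanzani, and Marinacci (2019) show that ambiguity aversion shortens experimentation when the benchmark is ambiguity neutrality, or when decision makers are myopic. I study how far this extends in their model with one safe and one risky arm, constant absolute ambiguity aversion, and discount factor $\delta$. For $\delta\le 2/3$ the answer is complete. Provided no model ties the two arms, multiplying the coefficient of ambiguity aversion by at least $1/(1-\delta)$ weakly shortens experimentation. Conversely, every finite profile of stopping times that respects this restriction arises, with probability arbitrarily close to one, in a problem where rational behavior is unique. The converse holds for every $\delta\in(0,1)$. The critical factor is always finite, and it is of exact order $(1-\delta)^{-2}$ as $\delta\to1$.

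*JEL classification:* D81; D83

*Keywords:* Ambiguity aversion; Experimentation; Dynamic inconsistency; Comparative statics

## 1. Introduction

A decision maker (DM) chooses repeatedly between a safe arm and a risky arm whose outcome distribution is unknown. He learns only by pulling the risky arm, and pulling it exposes him to ambiguity. One therefore expects a more ambiguity averse DM to give up sooner.

Battigalli, Francetich, Lanzani, and Marinacci (2019, henceforth BFLM) prove two versions of this claim for a sophisticated DM with smooth ambiguity preferences. Their Propositions 5–7 allow any discount factor, but compare an ambiguity averse DM only with a neutral one. Their Propositions 9–11 compare any two ordered attitudes, but require $\delta=0$. This leaves open the comparison between two DMs who are both ambiguity averse and both care about the future.

I address that comparison for the exponential specification used in BFLM's examples, where attitudes are indexed by a coefficient $\lambda\ge0$. Say that there is a *reversal* if, at the same belief, the less averse DM stops and the more averse DM experiments. Let $K^*(\delta)$ be the supremum of the ratios of coefficients at which reversals occur, among problems in which no model ties the two arms. I show that

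$$
\max\left\{\frac1{1-\delta},\ \frac{\delta^2}{1500(1-\delta)^2}\right\}\ \le\ K^*(\delta)\ \le\ \max\left\{\frac1{1-\delta},\ \frac{\delta^2}{2(1-\delta)^2}\right\}. \tag{1}
$$

For $\delta\le2/3$ the bounds coincide. In that range, $\lambda'>\lambda$ guarantees weakly less experimentation if and only if

$$\lambda\le(1-\delta)\lambda'.$$

BFLM's two cases, $\lambda=0$ and $\delta=0$, are those in which this condition holds automatically.

Below the factor $1/(1-\delta)$, the failure of monotonicity is complete. Assign stopping times to finitely many DMs, requiring only that they be ordered in the expected way whenever two coefficients differ by at least that factor. A single problem generates all these stopping times at once, with probability as close to one as desired. The prior is correctly specified and each DM has only one rational strategy.

Reversals arise because ambiguity aversion can substitute for commitment. A moderately averse DM may want to try the risky arm once, but foresee that he would keep trying after a failure. He then prefers not to start. A more averse DM knows that he would quit, and so can afford the first trial.

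*Related literature.* The closest results are BFLM's Propositions 5–7 and 9–11. Ambiguity in bandit problems is also studied by Anderson (2012), who evaluates strategies ex ante, by Li (2019), who uses recursive multiple priors, and by Pourbabaee (2021), who uses multiplier preferences. Gollier (2011) shows that greater smooth ambiguity aversion can raise the demand for an ambiguous asset in a static portfolio problem. The reversals here have a different source, since they vanish when $\delta=0$.

The idea of stopping early to preempt one's future selves is known. Under maxmin preferences it appears in Auster et al. (2024) and Auster and Kellner (2023). Preemptive and cyclic behavior of sophisticated agents is familiar from O'Donoghue and Rabin (1999, 2001). My contribution is to measure how large a difference in ambiguity aversion this force can overturn, and to characterize the resulting behavior. The constructions borrow Shamir's (1979) secret sharing scheme and Post's (1921) idea of generating arbitrary patterns from a cyclic shift and a maximum.

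*Outline.* Section 2 sets up the model and gives a numerical reversal. Section 3 states the upper bound and Section 4 the converses. Section 5 concludes. All proofs are in the Appendix.

## 2. Framework

### 2.1. Environment

A *bandit* consists of a finite set of outcomes with associated payoffs, a finite set $\Theta$ of models, and a full-support prior $\mu$ on $\Theta$. Each model specifies a distribution over outcomes. Under the true model $\bar\theta\in\Theta$, pulls of the risky arm generate i.i.d. outcomes, which the DM observes. The safe arm pays $0$ and reveals nothing.

Let $R(\theta)$ be the expected payoff of a pull under $\theta$. The following assumption is maintained throughout. It excludes beliefs at which every DM is trivially indifferent.

**Assumption 1** *(No ties).* $R(\theta)\ne0$ for every $\theta\in\Theta$.

Beliefs are updated by Bayes' rule. The *belief range* is the set of posteriors that follow finite sequences of outcomes with positive prior probability.

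### 2.2. Value and rationality

Fix $\delta\in(0,1)$ and let $\beta=\delta/(1-\delta)$. A DM of *type* $\lambda>0$ evaluates a vector $y\in\mathbb R^\Theta$ of expected payoffs, at belief $\nu$, by the certainty equivalent

$$C_\lambda(y\mid\nu)=-\frac1\lambda\log \mathbb E_\nu e^{-\lambda y}.$$

This is the criterion of Klibanoff et al. (2005) with $\phi(y)=-e^{-\lambda y}$. Type $0$ uses $C_0(y\mid\nu)=\mathbb E_\nu y$. Each $C_\lambda(\cdot\mid\nu)$ is monotone, concave, and 1-Lipschitz in the supremum norm. It decreases in $\lambda$, strictly so when $y$ is not $\nu$-a.s. constant.

Suppose the DM pulls $\tau$ times and then plays safe forever, where $\tau\in\{0,1,\dots,\infty\}$ is a stopping time. BFLM's value, their equation (5), multiplied by $1-\delta$, is

$$
V_\lambda(\tau\mid\nu)=(1-\delta)\sum_{t\ge0}\delta^t\,C_\lambda(Rq_t\mid\nu),\qquad q_t(\theta)=\mathbb P_\theta(\tau>t). \tag{2}
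$$

A *stationary strategy* assigns an arm to each belief in the belief range. Once it selects the safe arm it does so forever, and I say that it *stops*. Given such a strategy, let $\tau_\nu$ be the number of pulls from belief $\nu$. Let $\tau_\nu^+$ be the number of pulls if the DM pulls once at $\nu$ and follows the strategy afterwards.

**Definition 1.** A stationary strategy is *rational* for type $\lambda$ if $V_\lambda(\tau^+_\nu\mid\nu)\ge0$ wherever it pulls and $V_\lambda(\tau^+_\nu\mid\nu)\le0$ wherever it stops.

This is BFLM's Definition 3, because a one-period deviation to the safe arm multiplies the value by $\delta$. Their problems with a unique ambiguous action reduce to two arms in the same way. The only unambiguous actions a rational strategy uses are the best ones, whose payoff can be normalized to zero.

**Definition 2.** Types $\lambda<\lambda'$ *admit a reversal* if there are a bandit, rational strategies for the two types, and a belief at which $\lambda$ stops and $\lambda'$ pulls.

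For positive types, rescaling payoffs shows that only the ratio $\lambda'/\lambda$ matters. The supremum of the ratios that admit a reversal is $K^*(\delta)$.

**Example 1** *(Prelude).* In a *good-news bandit*, a discrete-time version of the one in Keller et al. (2005), each pull ends in success or failure. Failure pays $-L<0$. A bad arm always fails. A good arm succeeds with probability $p$ and has mean payoff $G>0$. After a success, every type pulls forever.

Let $y$ be the log-odds that the arm is good. Consider pulling $k\in\{1,\dots,\infty\}$ times and then stopping unless a success has occurred. Factoring the bad model's term out of each expectation in (2) gives

$$
V_\lambda=\frac{\log(1+e^y)}{\lambda}-L(1-\delta^k)-\epsilon,\qquad 0\le\epsilon\le\frac{\log(1+e^{y-\lambda pG})}{\lambda}. \tag{3}
$$

Take $\delta=0.9$, even prior odds, $p=1/2$, and payoffs $9$ and $-1$, so that $G=4$. For types $4$ and $6$ we have $\lambda\epsilon<0.0004$. The cost $\lambda(1-\delta^k)$ of one pull is $0.4$ for type 4 and $0.6$ for type 6. The cost of two pulls is $0.76$ for type 4. Folding back from the right yields the unique rational strategies:

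| Failures so far | 0 | 1 | 2 or more |
|---|---|---|---|
| $\log(1+e^y)$ | 0.693 | 0.405 | below 0.224 |
| Type 4 | stop | pull | stop |
| Type 6 | pull | stop | stop |

If the arm is good, type 6 discovers this with probability $1/2$, whereas type 4 never tries it. ▲

## 3. Comparative dynamics for large changes in ambiguity aversion

Let

$$\bar K(\delta)=(1+\beta)\max\{1,\beta/2\},$$

which is the right-hand side of (1).

**Proposition 1.** *Let $\lambda'>0$ and $\lambda'\ge\bar K(\delta)\lambda$. If a rational strategy of type $\lambda$ stops at $\nu$, then $V_{\lambda'}(\tau\mid\nu)<0$ for every stopping time $\tau\ge1$. In particular, every rational strategy of type $\lambda'$ stops at $\nu$.*

Thus type $\lambda'$ would refuse to experiment even if he could commit. The factor does not depend on the payoffs, the prior, or the numbers of models and outcomes.

The difficulty is that the behavior of type $\lambda$ solves no Bellman equation and, as Example 1 shows, need not follow a cutoff rule. The proof extracts a supermartingale from his incentive constraints and uses it to bound the harm that his future selves can do.

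In what follows, all types face the same sequence of outcomes.

**Corollary 1.** *Let $\lambda,\lambda'$ be as in Proposition 1, and let both types use rational strategies. Under every $\bar\theta\in\Theta$, almost surely, type $\lambda'$ pulls no more often than type $\lambda$, and he settles on the objectively better arm only if type $\lambda$ does.*

## 4. Reversals

### 4.1. Reversals: the general case

Fix a finite set of distinct types $(\lambda_i)_{i\in I}$. A profile $(T_i)_{i\in I}$ with values in $\{0,1,\dots,\infty\}$ is *admissible* if

$$\lambda_i\le(1-\delta)\lambda_j\ \Longrightarrow\ T_j\le T_i .$$

**Proposition 2.** *Let $\delta\in(0,1)$, let $(T_i)$ be admissible, and let $\varepsilon>0$. There are a bandit and a model $\bar\theta\in\Theta$ with $R(\bar\theta)>0$ such that:*

*(i) each type $\lambda_i$ has exactly one rational strategy;*

*(ii) with $\bar\theta$-probability at least $1-\varepsilon$, each type $\lambda_i$ pulls exactly $T_i$ times.*

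For instance, take $\delta=0.9$ and any finite set of coefficients in $[1,10)$. Any chosen subset of these DMs can be made to settle on the better arm with probability close to one, while the others never try it. In the construction, the true model may have small prior probability.

Since $\bar K(\delta)=1/(1-\delta)$ when $\delta\le2/3$, Corollary 1 and Proposition 2 give a characterization.

**Corollary 2.** *Let $\delta\le2/3$. A profile of stopping times occurs with positive probability under rational strategies in some bandit if and only if it is admissible.*

In this range, ambiguity aversion ranks experimentation according to a semiorder in the sense of Luce (1956): two DMs are comparable exactly when their coefficients are far enough apart.

### 4.2. Reversals: two outcomes and two models

The proof of Proposition 2 uses many models. Generically, two are enough to determine who starts experimenting. Call a partition $(P,S)$ of $I$ *admissible* if $\lambda_i>(1-\delta)\lambda_j$ for all $i\in S$ and $j\in P$. Either set may be empty.

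**Proposition 3.** *Suppose the numbers $\lambda_i(1-\delta^k)$, for $i\in I$ and $k\ge1$, are positive and distinct. For every admissible partition $(P,S)$ there is a good-news bandit in which each type has exactly one rational strategy, and the types that pull at the prior are exactly those in $P$.*

For given distinct positive types, the hypothesis excludes only countably many discount factors.

Equation (3) explains the factor $1/(1-\delta)$. The benefit of experimenting is proportional to $1/\lambda$. Its cost is $(1-\delta)L$ for a DM who will quit after one failure, and close to $L$ for one who will persist for a long time. Differences in future behavior can therefore offset any ratio of coefficients below $1/(1-\delta)$.

### 4.3. Reversals: patient decision makers

One might conjecture that $K^*(\delta)=1/(1-\delta)$ for all $\delta$. This is false.

**Proposition 4.** *If $\lambda>0$ and $1<\lambda'/\lambda<\max\{1+\beta,\ \beta^2/1500\}$, then $\lambda$ and $\lambda'$ admit a reversal in a bandit where each has exactly one rational strategy.*

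Propositions 1 and 4 together prove (1).

The intuition for the second power of $\beta$ is as follows. Normalize $\lambda=1$. The first pull reveals either a small permanent gain $g$ or a long, break-even experiment with stakes $L$. Type $1$ would run that experiment, and the prospect costs him an amount of order $L^2$ ex ante. So he does not start if $g$ is a small multiple of $L^2$. Type $1/g$ would skip the experiment and risks $L$ for one period only. So he starts if $L$ is a small multiple of $\beta g$. Both conditions can hold with $1/g$ of order $\beta^2$.

## 5. Concluding remarks

BFLM's restriction to a neutral benchmark cannot simply be dropped for any positive discount factor. Within the exponential family it can be replaced by a finite gap between coefficients. For $\delta\le2/3$ that gap is exactly $1/(1-\delta)$, and it is the only restriction on realized stopping times.

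I have not determined $K^*(\delta)$ exactly for $\delta>2/3$, and the constants in (1) are not optimized. The upper bound uses the exponential form for the less averse DM. It extends at once to any second DM whose certainty equivalents lie below those of type $\lambda'$, since Proposition 1 covers every stopping time.

## Appendix A. Proofs and related material

### A.1. Large changes in ambiguity aversion

In Lemmata 1 and 2, fix a rational strategy of type $1$ and write $x=e^{-R}$. For $\nu$ in the belief range, let $q_t$ correspond to $\tau_\nu$ and define

$$M(\nu)=\mathbb E_\nu x,\qquad m(\nu)=\mathbb E_\nu\min\{x,1\},\qquad z_t(\nu)=\mathbb E_\nu x^{q_t},$$

$$Y(\nu)=M(\nu)-(1-\delta)\sum_{t\ge0}\delta^tz_t(\nu).$$

Let $\nu_0=\nu,\nu_1,\dots$ be the posteriors generated by pulling forever. Expectations without a subscript refer to the joint law of the model and the outcomes under $\nu$.

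**Lemma 1.** *The process $\delta^tY(\nu_t)$ is a bounded nonnegative supermartingale. Moreover, $Y\ge\sqrt{mM}\log M$ at every belief.*

**Proof.** Define $z_t^+$ like $z_t$, using $\tau_\nu^+$. Then $z_0^+=M$. Convexity of $q\mapsto x^q$ and Bayes' rule give $z^+_{t+1}(\nu)\le\mathbb E z_t(\nu_1)$.

If the strategy pulls at $\nu$, then $z_t=z_t^+$. If it stops, then $z_t=1$ for all $t$, while Jensen's inequality and rationality give

$$(1-\delta)\sum_t\delta^tz_t^+\ge \exp\{-V_1(\tau_\nu^+\mid\nu)\}\ge1.$$

In both cases $\sum_t\delta^tz_t\le\sum_t\delta^tz_t^+$. Since $M(\nu)=\mathbb EM(\nu_1)$, it follows that $Y(\nu)\ge\delta\,\mathbb EY(\nu_1)$. The function $Y$ is bounded, so iteration gives $Y\ge0$. This proves the first claim.

Wherever the strategy stops, $Y=M-1$, and hence $M\ge1$. Now use $\min\{x,1\}\le x^q\le x-(1-q)(x-1)$ for $q\in[0,1]$ to obtain

$$m(\nu)\le z_t(\nu)\le M(\nu)-\mathbb E\big[\mathbf 1_{\{\tau_\nu\le t\}}\,(M(\nu_{\tau_\nu})-1)\big]\le M(\nu).$$

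For $0<z\le M$ we have $M-z\ge\sqrt{zM}\log(M/z)$, because $2\sinh(w/2)\ge w$ for $w\ge0$. Therefore

$$Y\ge\sqrt{mM}\,(1-\delta)\sum_t\delta^t\log\frac M{z_t}=\sqrt{mM}\,\big(\log M+V_1(\tau_\nu\mid\nu)\big).$$

Rationality gives $V_1(\tau_\nu\mid\nu)\ge0$. □

The next lemma replaces this bound by one that is linear in the belief. Write $y_+=\max\{y,0\}$.

**Lemma 2.** *Let $k\in(0,1)$ and $h(x)=(\sqrt x-1/k)_+^2$. Then $Y(\nu)\ge k\,\mathbb E_\nu[x-1-h(x)]$.*

**Proof.** If $M<1$, the claim follows from $Y\ge0$. Let $M\ge1$ and put $w=\sqrt{m/M}/k$, so that Lemma 1 reads $Y\ge kMw\log M$. If $w\ge1$, use $M\log M\ge M-1$. If $w<1$, then

$$w\log M=w\log(Mw)-w\log w\ge w-\frac1M+w(1-w)=1-\frac1M-(1-w)^2 .$$

Thus $Y\ge k[M-1-M(1-w)^2]$, and $M(1-w)^2=m\,h(M/m)$.

The ratio $M/m$ is the mean of $\max\{x,1\}$ under the probability with density $\min\{x,1\}/m$ relative to $\nu$. The function $h$ is convex and vanishes on $[0,1]$. Jensen's inequality therefore gives $m\,h(M/m)\le\mathbb E_\nu h(x)$. □

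**Lemma 3.** *Let $K\ge\bar K(\delta)$ and $s>0$. Put*

$$\gamma=1+\beta,\qquad k=e^{-\gamma s/2},\qquad c=\gamma-\beta k,\qquad \psi(y)=\frac{e^{-Ky}-1}K,$$

*and let $h$ be as in Lemma 2. For all $r\in\mathbb R$ and $a\in[0,1]$, with $x=e^{-r}$,*

$$
c(x-1)+\beta k\big[a(x-1)+(1-a)h(x)\big]\ \le\ c\big[\psi(r+\beta s)+\beta\psi(ar-s)\big]. \tag{4}
$$

*The inequality is strict if $r>0$.*

**Proof.** *Case $r\le0$.* Here $x\ge1$. Since $c\ge1\ge k$, it suffices to show

$$
\psi(r+\beta s)+\beta\psi(ar-s)-(x-1)\ge\beta\big[a(x-1)+(1-a)h(x)\big]. \tag{5}
$$

For each $y$, $\psi(y)$ is nondecreasing in $K$, so we may replace $K$ by $\gamma$. Put $X=e^{\gamma s}=k^{-2}$, $t=x/X$, and $\Phi(t)=(t^\gamma+\beta)/\gamma-t\ge0$. Using $x^{\gamma a}\ge1+\gamma a\log x$, the left side of (5) is at least

$$X\Phi(t)+\beta aX\log x.$$

If $t\le1$, then $h(x)=0$ and $X\log x\ge x\log x\ge x-1$, so (5) holds.

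If $t>1$, then

$$h(x)=X(\sqrt t-1)^2,\qquad x-1-X\log x\le X(t-1-\log t).$$

The functions $\Phi/\beta$, $(\sqrt t-1)^2$, and $t-1-\log t$ vanish at $1$, as do their first derivatives. On $[1,\infty)$ their second derivatives are $t^{\beta-1}$, $t^{-3/2}/2$, and $t^{-2}$, of which the first is the largest. Hence $X\Phi(t)\ge\beta\max\{h(x),\,x-1-X\log x\}$, and (5) follows.

*Case $r>0$.* Here $h(x)=0$. Put $w=ar$. The right side of (4) minus the left side, multiplied by $e^r$, equals

$$F(r)=ce^r\big[\psi(r+\beta s)+\beta\psi(w-s)+1\big]-c+\beta kw\,\frac{e^r-1}{r}.$$

Hold $w$ fixed and let $r\ge w$ vary, extending $F$ by continuity if $w=0$. The last term is nondecreasing. The derivative of the first term is

$$ce^r\big[(1-K)\psi(r+\beta s)+\beta\psi(w-s)\big]\ge ce^r(\gamma-K)\,\psi(r+\beta s)\ge0,$$

because $\psi$ is decreasing, $\psi(r+\beta s)\le0$, and $K\ge\gamma$. It is thus enough to prove $F(w)>0$.

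Put $\xi=e^{-w}$ and $\Gamma=(e^{-\beta Ks}+\beta e^{Ks})/\gamma$. Then

$$\frac{\xi F(w)}{\gamma}=\frac1K\,c\Gamma\xi^K+\frac{K-1}K\cdot\frac{K-c}{K-1}-\xi .$$

Since $\beta\le K-1$, Bernoulli's inequality gives

$$\frac{K-c}{K-1}=1-\frac{\beta(1-k)}{K-1}\ge k^{\beta/(K-1)}.$$

The weighted arithmetic–geometric mean inequality now yields $F(w)/\gamma\ge(c\Gamma k^\beta)^{1/K}-1$.

It remains to show that $c\Gamma k^\beta>1$. Put $l=\gamma s/2$ and $\eta=2K/\gamma$. The hypothesis on $K$ says that $\eta\ge\max\{2,\beta\}$, which also implies $\eta^2\ge\gamma$. We have $\log(c\Gamma k^\beta)=f(l)$, where

$$f(l)=\log(\gamma-\beta e^{-l})+\log\frac{e^{-\beta\eta l}+\beta e^{\eta l}}\gamma-\beta l,\qquad f(0)=0.$$

For $l>0$, let $B=e^l-1$ and $E=e^{\gamma\eta l}-1$, so that $E>\gamma\eta B$. Then

$$f'(l)=\frac{\beta\eta E}{\gamma+\beta E}-\frac{\beta\gamma B}{1+\gamma B}>\beta B\left[\frac{\eta^2}{1+\beta\eta B}-\frac{\gamma}{1+\gamma B}\right]\ge0,$$

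where the last step uses $\eta^2\ge\gamma$ and $\eta\ge\beta$. □

**Proof of Proposition 1.** Suppose first that $\lambda=0$. By the one-deviation principle for discounted expected utility, a rational strategy is optimal. Hence $V_{\lambda'}(\tau\mid\nu)\le V_0(\tau\mid\nu)\le0$. The first inequality is strict if $R$ is not $\nu$-a.s. constant. Otherwise the second is strict, by Assumption 1.

Now let $\lambda>0$, and rescale payoffs so that $\lambda=1$ and $\lambda'=K\ge\bar K(\delta)$. Suppose that type $1$ stops at $\nu$, but $V_K(\tau\mid\nu)\ge0$ for some $\tau\ge1$. Define

$$a(\theta)=(1-\delta)\sum_{t\ge1}\delta^{t-1}\mathbb P_\theta(\tau>t)\in[0,1],\qquad s=-\frac{C_K(R\mid\nu)}\beta .$$

By Lemma 1, $M(\nu)-1=Y(\nu)\ge0$, so $C_1(R\mid\nu)\le0$. Since $K>1$, Assumption 1 gives $C_K(R\mid\nu)<0$. Thus $s>0$.

Concavity of $C_K$ gives

$$0\le V_K(\tau\mid\nu)\le(1-\delta)C_K(R\mid\nu)+\delta C_K(aR\mid\nu),$$

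so $C_K(aR\mid\nu)\ge s$. In particular, $\nu(R>0)>0$. In the notation of Lemma 3,

$$
\mathbb E_\nu\psi(R+\beta s)=0,\qquad \mathbb E_\nu\psi(aR-s)\le0. \tag{6}
$$

Apply optional stopping to the supermartingale of Lemma 1, with $\delta^\infty=0$, and then apply Lemma 2 at $\nu_\tau$. Since $\mathbb E_\theta\delta^\tau=\delta(1-a(\theta))$,

$$\mathbb E_\nu[x-1]=Y(\nu)\ge\mathbb E[\delta^\tau Y(\nu_\tau)]\ge\delta k\,\mathbb E_\nu\big[(1-a)(x-1-h(x))\big].$$

After multiplication by $\gamma$, this says that the left side of (4), evaluated at $(R(\theta),a(\theta))$, has nonnegative expectation. By (6), the right side has nonpositive expectation. But (4) holds for every model, and strictly with positive probability. This is a contradiction. □

**Proof of Corollary 1.** The two types hold the same belief as long as both pull, so the first claim follows from Proposition 1. If $R(\bar\theta)>0$, it implies the second claim.

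If $R(\bar\theta)<0$, the posteriors $\nu_t$ concentrate almost surely on the models with the same outcome distribution as $\bar\theta$. The value of pulling is at most $(1-\delta)\mathbb E_{\nu_t}R+\delta\,\mathbb E_{\nu_t}R_+$, which is eventually negative. Both types therefore stop almost surely. □

### A.2. News trees

It is easier to design problems in which information arrives in a prescribed order, and then to make them i.i.d.

A *news tree* is a finite rooted tree, with at least two leaves below each internal node, together with a *leak probability* $b\in[0,1)$. Each leaf $\omega$ acts as a model, with a positive prior probability and a mean payoff $R(\omega)\ne0$. A pull at an internal node takes the DM directly to the true leaf with probability $b$. Otherwise it moves him one edge toward that leaf. His belief at a node is the prior conditioned on the leaves below it.

The tree is solved by folding back with criterion (2). At a leaf, the DM pulls forever if $R(\omega)>0$ and stops otherwise. At an internal node, he pulls if the value of doing so, given later behavior, is positive. The tree is *strict* for a type if none of these values is zero.

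**Lemma 4.** *Let a news tree with $b>0$ be strict for finitely many types, and let $\varepsilon>0$. There is a bandit whose models are each associated with a leaf and have that leaf's mean payoff, and whose beliefs are each associated with a node, such that:*

*(i) each type has exactly one rational strategy, which takes the folding-back action at the associated node;*

*(ii) under every model, the sequence of nodes can be coupled to agree with the one in the tree with probability at least $1-\varepsilon$.*

**Proof.** Let $D$ be the depth of the tree and let $p$ be a large prime. Identify the nodes with distinct elements of the field $\mathbb F_p$. For $k=1,\dots,D$, let $\sigma_k(\omega)$ be the node $k$ steps from the root toward $\omega$, or $\omega$ itself if it is reached earlier.

A model is a list $(\omega,f_1,\dots,f_D)$, where $f_k$ is a polynomial over $\mathbb F_p$ of degree less than $k$ with $f_k(0)=\sigma_k(\omega)$. Under the prior, $\omega$ has its given distribution, and all coefficients other than the constant terms are independent and uniform. A pull has one of two kinds of outcome:

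- with probability $b$, the outcome is $\omega$ and the payoff is $R(\omega)/b$;
- otherwise, the outcome is $(z,f_1(z),\dots,f_D(z))$, with $z$ uniform on $\mathbb F_p\setminus\{0\}$, and the payoff is $0$.

Suppose there has been no leak and $j$ distinct points $z$ have been drawn. For $k\le j$, the DM knows $f_k$. For $k>j$, the observed values of $f_k$ are uniform, independent across $k$, and independent of $\omega$. So his belief about $\omega$ is the belief in the tree after $j$ steps.

His full belief determines the node. If $\omega$ is known, the node is that leaf. Otherwise $j<D$, and $j$ is determined by the number $p^{D-1-j}$ of polynomials $f_D$ that remain possible for each possible $\omega$.

From any belief, the node moves as in the tree unless a point is repeated before a leaf is reached. Under every model, this has probability at most $D^2/(p-1)$. This gives (ii).

For (i), argue backward from the leaves. At a leaf, the value of pulling has the sign of $R(\omega)$. Now take a belief associated with an internal node, and suppose behavior at all proper descendants is as in the tree. Whatever the DM does after a repeated point, his value of pulling is within $\max|R|\,D^2/(p-1)$ of its value in the tree. For large $p$, it has the same nonzero sign. This proves both existence and uniqueness. □

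All incentives in this proof are strict. A small perturbation therefore gives distinct outcomes distinct payoffs without changing behavior, so the constructions also work when the DM observes only his payoff.

### A.3. Reversals

**Lemma 5.** *Let $(P,S)$ be admissible. For all sufficiently small $b>0$, there is a news tree with leak probability $b$ that is strict for every type in $I$, and in which exactly the types in $P$ pull at the root. One child of its root is a leaf with positive payoff.*

**Proof.** If $P$ is empty, use a root with two leaves paying $-1$ and $1$, the latter sufficiently unlikely. Assume that $P$ is nonempty, and put

$$d_n=(1-\delta)\sum_{0\le t<n}\delta^t(1-b)^t,\qquad 1\le n\le\infty.$$

Then $d_1=1-\delta$, and $d_\infty\to1$ as $b\to0$. By admissibility, for small $b$ we can choose $\Lambda>0$ with

$$\lambda_jd_1<\Lambda\quad(j\in P),\qquad\Lambda<\lambda_id_\infty\quad(i\in S).$$

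Choose $\Lambda$, and all labels below, outside the countable set $\{\lambda_id_n: i\in I,\ 1\le n\le\infty\}$.

*Step 1: labelled trees.* Take a finite rooted tree whose nodes $v$ have labels $\rho_v\in(0,\Lambda]$, weakly decreasing away from the root. Turn it into a news tree by attaching two new leaves to every node $v$:

- a bad leaf with payoff $-L$ and weight $1$;
- a good leaf with payoff $L^2$ and weight $e^{\rho_vL}$.

The prior is proportional to the weights. As $L\to\infty$, each bad leaf below $v$ has conditional probability $e^{-\rho_vL+O(1)}$.

Suppose the DM pulls at $v$. Let $n\ge1$ be the largest number of pulls he then makes, absent leaks, over the bad leaves below $v$. The maximum of $q_t$ over these leaves is $(1-b)^t\mathbf 1_{\{t<n\}}$. At good leaves, $q_t\ge b$ for all $t$. For $\lambda>0$ it follows, uniformly in $t$, that

$$C_\lambda(Rq_t\mid v)=L\big[\rho_v/\lambda-(1-b)^t\mathbf 1_{\{t<n\}}\big]+O(1).$$

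The value of pulling is thus $L(\rho_v/\lambda-d_n)+O(1)$.

For large $L$, the tree is therefore strict, and type $\lambda_i$ pulls at $v$ exactly when $N_i(v)>0$, where

$$
N_i(v)=\begin{cases}n&\text{if }\rho_v>\lambda_id_n,\\0&\text{otherwise,}\end{cases}\qquad n=1+\max_{w\text{ a labelled child of }v}N_i(w), \tag{7}
$$

and an empty maximum is $0$. Rule (7) also describes type $0$, who strictly prefers to pull at every labelled node when $L$ is large.

*Step 2: generating patterns.* At a root labelled $\Lambda$, the types with $\lambda_id_\infty<\Lambda$ pull, and they belong to $P$. The types with $\lambda_id_1>\Lambda$ stop, and they belong to $S$. Let $J$ be the set of remaining types. For $i\in J$, let $n_i\ge1$ be the largest $n$ with $\lambda_id_n<\Lambda$.

Let $\mathcal N\subseteq\prod_{i\in J}\{0,\dots,n_i\}$ be the set of vectors $(N_i)_{i\in J}$ that occur at roots of labelled trees. Arithmetic in coordinate $i$ is modulo $n_i+1$. The set $\mathcal N$ has four properties.

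(a) It contains $0$. Use a single node with a very small label.

(b) It is closed under adding $\mathbf 1=(1,\dots,1)$. By (7), this is the effect of placing a new root labelled $\Lambda$ above a tree. By repetition, it is also closed under subtracting $\mathbf 1$.

(c) It is closed under coordinatewise maxima. Join two trees under a new root labelled $\Lambda$, and subtract $\mathbf 1$.

(d) For $i\ne j$ in $J$, it contains a vector with $N_i=0\ne N_j$. A single node with a label between $\lambda_id_1$ and $\lambda_jd_1$ gives $(N_i,N_j)=(0,1)$ or $(1,0)$. In the second case, subtract $\mathbf 1$.

Fix $i\in J$. By (a), (c), and (d), some vector in $\mathcal N$ is zero in coordinate $i$ and in no other. Subtracting $\mathbf 1$ gives a tree with $N_i=n_i$ and $N_j<n_j$ for all $j\ne i$. Join these trees, for $i\in J\cap S$, under a root labelled $\Lambda$. By (7), a type in $J$ stops at this root if and only if it belongs to $S$. □

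**Proof of Proposition 2.** Let $H$ be the largest finite $T_i$, or $0$ if there is none. For $t=0,\dots,H$, the partition with $P_t=\{i:T_i>t\}$ is admissible. Lemma 5 provides corresponding trees $\mathcal T_t$ with a common, arbitrarily small leak probability $b$.

Working backward from $t=H-1$, attach the tree already assembled from $\mathcal T_{t+1},\dots,\mathcal T_H$ as a new child of the root of $\mathcal T_t$. This changes beliefs only at that root. Give the new child a conditional probability so small that no type's value of pulling at that root changes sign.

Let the true leaf be a child of the root of $\mathcal T_H$ with positive payoff. With probability $(1-b)^H$, the first $H$ pulls produce no leak. In that event, a DM who has pulled $t\le H$ times is at the root of $\mathcal T_t$, where type $\lambda_i$ pulls exactly when $T_i>t$. The types with $T_i=\infty$ go on to reach the true leaf and pull forever. Take $b$ small and apply Lemma 4, letting $\bar\theta$ be any model associated with the true leaf. □

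**Proof of Proposition 3.** Choose $\Lambda>0$ above $(1-\delta)\lambda_j$ for all $j\in P$ and below $\lambda_i$ for all $i\in S$. Take it different from all the numbers $\lambda_i$ and $\lambda_i(1-\delta^k)$. Define

$$y^*=\log(e^{\Lambda L}-1),\qquad y_{ik}=\log\big(e^{\lambda_i(1-\delta^k)L}-1\big).$$

Let the prior log-odds be $y^*$ and let $p=1-e^{-\Delta}$, so that each failure lowers the log-odds by $\Delta$. We will choose $\Delta$ so that no point $y^*-t\Delta$ equals a threshold $y_{ik}$.

By (3), type $\lambda_i$ stops below $y_{i1}$ whatever he would do later. Only finitely many points $y^*-t\Delta$, with $t\ge0$, lie above $y_{i1}$. For large $G$, folding back therefore gives a unique rational strategy. Its number of pulls in the absence of success satisfies

$$N_i(y)=\begin{cases}k&\text{if }y>y_{ik},\\0&\text{otherwise,}\end{cases}\qquad k=1+N_i(y-\Delta).$$

Types with $\lambda_i<\Lambda$ pull at $y^*$ and belong to $P$. Types with $(1-\delta)\lambda_i>\Lambda$ stop at $y^*$ and belong to $S$. For each remaining type, let $n_i$ be the largest $k$ with $y_{ik}<y^*$. For $k\le n_i$, the number of points above $y_{ik}$ is

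$$m_{ik}=\lceil(y^*-y_{ik})/\Delta\rceil.$$

Between $y_{ik}$ and $y_{i,k+1}$, each step upward adds one to $N_i$ modulo $k+1$.

Let $Q$ be a common multiple of $2,\dots,1+\max_in_i$. Suppose that, for all $k\le n_i$,

$$
m_{ik}\equiv0\pmod Q\ \text{ if }i\in S,\qquad m_{ik}\equiv1\pmod Q\ \text{ if }i\in P. \tag{8}
$$

Then $N_i$ returns to zero at the top of each of the first $n_i-1$ intervals between thresholds. Hence $N_i(y^*)=0$ for $i\in S$ and $N_i(y^*)=1$ for $i\in P$, as required.

It remains to arrange (8). The analytic functions

$$L\mapsto\log(e^{cL}-1)=cL-e^{-cL}+O(e^{-2cL}),$$

for distinct $c>0$, are linearly independent. Indeed, in a vanishing combination the linear parts must cancel, after which the smallest $c$ dominates as $L\to\infty$. So, for all but countably many $L$, the finitely many numbers $y^*-y_{ik}$ are linearly independent over $\mathbb Q$. Fix such an $L$.

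Kronecker's theorem (Hardy and Wright, 1979, Theorem 444) states that the positive real multiples of a vector with rationally independent coordinates are dense modulo $1$, and hence modulo $Q$. Thus (8) holds on a nonempty open set of values of $\Delta$. Choose one outside the countable set that produces ties, and then take $G$ large. □

**Proof of Proposition 4.** Normalize $\lambda=1$ and $\lambda'=K$. If $K<1+\beta$, apply Proposition 2 with stopping times $0$ and $\infty$. Otherwise $1+\beta\le K<\beta^2/1500$, so $\beta>1500$ and $\delta>0.999$. Put

$$g=\frac1K,\qquad L=\frac{\beta}{3K}<\frac13,$$

and choose $n$ with $\zeta=\delta^n\in[1/3,2/3]$.

Consider a news tree, initially with $b=0$, whose root has two equally likely children. One is a leaf with payoff $g$. The other starts a chain $v_1,\dots,v_n$. The children of $v_n$ are leaves with payoffs $L$ and $-L$ and conditional probabilities $\pi$ and $1-\pi$. Let

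$$A=\log\big(\pi e^{-L}+(1-\pi)e^L\big),\qquad B=-\log\big(\pi e^{-L}+1-\pi\big).$$

*The chain.* For type $1$, the value at $v_1$ of running the whole chain is $-(1-\zeta)A+\zeta B$. Choose $\pi\in(0,1)$ to make it zero. Then $A,B>0$, and type $1$ strictly prefers to pull at $v_2,\dots,v_n$.

Type $K$ strictly prefers to stop at $v_1$, whatever he would do later. Running the whole chain is worth strictly less to him than to type $1$, and abandoning it midway yields only negative or zero terms in (2).

Put $W=A+B$, so that $A=\zeta W$ and $B=(1-\zeta)W$. We have

$$e^W=1+\frac{1-\pi}{\pi e^{-L}+1-\pi}\,(e^L-1).$$

The inequality $A>0$ is equivalent to $1-\pi>\pi e^{-L}$. So the fraction lies between $1/2$ and $1$, and $L/2\le W\le L$.

*The root.* Since type $K$ stops at $v_1$, his value of pulling at the root is at least

$$-(1-\delta)L+\frac\delta K\log\frac2{1+e^{-1}}>\frac\delta K\Big(0.37-\frac13\Big)>0.$$

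Suppose type $1$ pulls at $v_1$. Replacing $g$ by $0$ lowers his value at the root by at most $g$. After this replacement, his certainty equivalent is $-A/2-\log\cosh(A/2)$ at dates $0,\dots,n$, and $B/2-\log\cosh(B/2)$ afterwards. Drop the negative date-$0$ term. The remaining linear terms cancel, by the choice of $\pi$. Since $\log\cosh(y/2)\ge y^2/9$ on $[0,1]$, his original value is at most

$$g-\frac\delta9\big[(1-\zeta)A^2+\zeta B^2\big]=g-\frac\delta9\zeta(1-\zeta)W^2\le g-\frac{\delta L^2}{162}=\frac1K\Big(1-\frac{\delta\beta^2}{1458K}\Big)<0.$$

*Strictness.* Raise $\pi$ slightly. Type $1$ now strictly prefers to pull at $v_1$, and all the strict inequalities above persist. The value of completing the chain from any node is strictly increasing in $\pi$, so we can also avoid indifference for type $K$. By continuity, all signs are preserved for small $b>0$. Type $1$ stops at the root and type $K$ pulls, and Lemma 4 completes the proof. □
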